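# A sharp Bakry–Émery threshold for the stability of optimal transport on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitagawa, Letrouit and Mérigot derive the stability of optimal transport on a manifold $M$ from the concavity of a log-partition functional. They obtain this concavity from a curvature condition, and use it only on small balls. We show that, for all the source measures $\rho$ they consider, the functional is globally concave up to a positive threshold $\kappa(\rho)$, whatever the curvature. This threshold is the critical point for the measures $e^u\rho^{\otimes n}$ on $M^n$ with $\nabla^2u\le\lambda$. For $\lambda<\kappa(\rho)$, they all have spectral gap at least $\kappa(\rho)-\lambda$, and their Kantorovich functionals are strongly concave with a constant of the optimal order in $n$. For $\lambda>\kappa(\rho)$, both properties can degenerate exponentially in $n$. We compute the threshold of the circle and find its asymptotics for spheres.

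## 1. Introduction and main results

### 1.1. Motivation and setting

**1.1.1. Stability of Kantorovich potentials.** Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $d$ and diameter $D$. Given a compact metric space $Y$ and a continuous cost $c:M\times Y\to\mathbb R$, we write $\psi^c(x)=\min_y(c(x,y)-\psi(y))$ for $\psi\in C^0(Y)$.

Take first $Y=M$ and $c=\frac12\mathrm{dist}^2$. A *dual potential* from $\rho\in\mathcal P(M)$ to $\mu\in\mathcal P(M)$ is a maximizer $\psi=\psi^{cc}$ of $\int\psi^c\,d\rho+\int\psi\,d\mu$. The function $\phi_\mu=\psi^c$, normalized to have zero $\rho$-mean, is a *Kantorovich potential*. Let $S(\rho)\in[0,\infty]$ be the smallest constant such that
$$\mathrm{Var}_\rho(\psi_1^c-\psi_0^c)\le S(\rho)\,\langle\mu_1-\mu_0,\psi_1-\psi_0\rangle\tag{1.1}$$
whenever $\psi_j$ is a dual potential from $\rho$ to $\mu_j$. This constant measures the strong concavity of the Kantorovich functional. Since dual potentials are $D$-Lipschitz,
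$$\|\phi_{\mu_1}-\phi_{\mu_0}\|^2_{L^2(\rho)}\le 2D\,S(\rho)\,W_1(\mu_0,\mu_1).\tag{1.2}$$

An open set $\mathcal X\subset M$ is a John domain if, for some $\eta>0$, each of its points can be joined to a fixed center by a unit speed curve $\gamma$ in $\mathcal X$ with $\mathrm{dist}(\gamma(t),M\setminus\mathcal X)\ge\eta t$. The case $\mathcal X=M$ is allowed. We call $\rho$ a *John measure* if it is carried by a John domain and its density there is bounded above and below by positive constants. Kitagawa, Letrouit and Mérigot [KLM] proved that $S(\rho)<\infty$ for every John measure.

**1.1.2. The functional $\mathcal I^\varepsilon_\rho$.** For $\varepsilon>0$ and $\sigma\in\mathcal P(Y)$, the proof in [KLM] uses
$$\mathcal I^\varepsilon_\rho(\psi)=\log\int e^{\psi^{c,\varepsilon}}d\rho,\qquad \psi^{c,\varepsilon}(x)=-\varepsilon\log\int_Ye^{-(c(x,y)-\psi(y))/\varepsilon}d\sigma(y).$$
Call a cost *$\lambda$-semi-concave* if $s\mapsto c(\gamma(s),y)-\frac\lambda2|\dot\gamma|^2s^2$ is concave for every geodesic $\gamma$ and every $y$. By [KLM, Proposition 2.11], $\mathcal I_\rho^\varepsilon$ is concave for such costs when $\rho=e^{-V}\mathrm{vol}$ on a convex set where $\mathrm{Ric}+\nabla^2V\ge\lambda$.

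On a flat torus or a closed hyperbolic manifold, no $V$ satisfies this with $\lambda>0$, as one sees at a maximum of $V$. We ask whether $\mathcal I_\rho^\varepsilon$ is concave on such spaces all the same, and what its exact range of concavity means.

**Definition 1.1.** The *concavity threshold* $\kappa(\rho)$ is the supremum of the $\lambda>0$ such that $\mathcal I^\varepsilon_\rho$ is concave for all $Y,\sigma,\varepsilon$ and all $\lambda$-semi-concave costs, with $\sup\emptyset=0$. When $\rho$ is the normalized volume, we write $\kappa(M)$.

### 1.2. Main results

The meaning of $\kappa(\rho)$ appears on the powers $M^n$, endowed with the product metric. Let
$$\mathcal G_n(\rho,\lambda)=\{\nu\in\mathcal P(M^n):\ \nu\propto e^u\rho^{\otimes n},\ u\in C^\infty(M^n),\ \nabla^2u\le\lambda\}.$$
These are spin systems with arbitrary many-body interactions. The Hessian bound is one-sided, so mixed derivatives of $u$ may be arbitrarily large.

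We write $\mathrm{gap}(\nu)=\inf_f\int|\nabla f|^2d\nu/\mathrm{Var}_\nu(f)$, the infimum being over smooth $f$. We fix $\Lambda$ such that the quadratic cost on $M$ is $\Lambda$-semi-concave. The same $\Lambda$ works on $M^n$, and one can take $\Lambda=1$ in nonnegative sectional curvature.

**Theorem 1.2 (Main result).** *Let $\rho\in\mathcal P(M)$ be different from a Dirac mass, and let $\kappa=\kappa(\rho)$.*

*(i) If $0\le\lambda<\kappa$, then for all $n$, all $\nu\in\mathcal G_n(\rho,\lambda)$ and all $\mu\in\mathcal P(M^n)$,*
$$\mathrm{gap}(\nu)\ge\kappa(\nu)\ge\kappa-\lambda,\qquad W_2^2(\mu,\nu)\le\frac{2\Lambda}{\kappa-\lambda}H(\mu|\nu),\tag{1.3}$$
*and, with a universal constant $C_0$,*
$$S(\nu)\le C_0\Big(\frac{\Lambda}{\kappa-\lambda}+D\sqrt{\frac n{\kappa-\lambda}}\Big).\tag{1.4}$$

*(ii) If $\lambda>\kappa$, there are $a>0$, sources $\nu_n\in\mathcal G_n(\rho,\lambda)$, targets $\mu_n$, and Kantorovich potentials $\phi_{\mu_n},\phi_{\nu_n}$ from $\nu_n$ to $\mu_n$ and to itself, such that for large $n$*
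$$\mathrm{gap}(\nu_n)\le e^{-an},\qquad W_2(\mu_n,\nu_n)\le e^{-an},\qquad\|\phi_{\mu_n}-\phi_{\nu_n}\|_{L^2(\nu_n)}\ge a.$$

For the volume measure and $\mathrm{Ric}\ge K$, the Bakry–Émery criterion gives $\mathrm{gap}(\nu)\ge K-\lambda$. Theorem 1.2 identifies $\kappa(M)$ as the largest number that can replace $K$ for all $n$. The next result shows that this number is positive without any assumption on the curvature, and without any continuity of the density.

**Theorem 1.3 (John measures).** *If $\rho$ is a John measure, then $\kappa(\rho)>0$, and $C^{-1}\sqrt n\le S(\rho^{\otimes n})\le C\sqrt n$ for some $C$ and all large $n$. Moreover, there is $\kappa_0\in(0,\kappa(\rho)]$ such that for all $\lambda<\kappa_0$, all $n$, all $\nu\in\mathcal G_n(\rho,\lambda)$ and all smooth $f$,*
$$\mathrm{Ent}_\nu(e^f)\le\frac1{2(\kappa_0-\lambda)}\int|\nabla f|^2e^fd\nu.\tag{1.5}$$

The threshold satisfies analogues of the eigenvalue bounds of Cheeger, Zhong–Yang and Lichnerowicz.

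**Theorem 1.4 (Closed manifolds).**

*(a) If $h$ is the Cheeger constant of $M$, then $\kappa(M)\ge\dfrac{h^2}{16(d+hD)}$.*

*(b) If $\mathrm{Ric}\ge0$, then $\kappa(M)\ge D^{-2}$.*

*(c) If $\mathrm{Ric}\ge K>0$, then $\kappa(M)\ge\big(1+\frac1{16d^2}\big)K$.*

*(d) For the unit sphere with $d\ge2$, $\frac1{32d}\le\kappa(\mathbb S^d)-(d-1)\le\frac Cd$ with $C$ universal.*

*(e) For the unit circle, $\kappa(\mathbb S^1)=8z_0^2/\pi^2=0.6922\ldots$, where $z_0=0.9241\ldots$ maximizes Dawson's function $e^{-z^2}\int_0^ze^{r^2}dr$.*

Thus on the flat torus $(\mathbb S^1)^n$, where the Bakry–Émery criterion gives nothing, every density $e^u$ with $\nabla^2u\le\lambda$ has spectral gap at least $8z_0^2/\pi^2-\lambda$. The constant $8z_0^2/\pi^2$ cannot be improved.

For $\lambda<\kappa$, (1.4) bounds the constant in (1.2) on $M^n$ by $Cn$. Applying [KLM] directly gives constants exponential in $n$, because the ratio of the density bounds is exponential.

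Two questions remain open. For powers of a John measure, we only know that the best constant in (1.2) has order between $\sqrt n$ and $n$. We also do not know whether a uniform logarithmic Sobolev inequality holds for every $\lambda<\kappa(\rho)$.

### 1.3. Related works

Inequality (1.1) was proved on convex domains in [DM], on Euclidean John domains in [LMe], and on manifolds in [KLM]. Stability was later extended to metric measure spaces [HZ]. In $\mathbb R^d$, after the convex-body estimate of [OAI], Letrouit–Manole [LMa] and Ruan [Ru] obtained a dimension-free Lipschitz bound in $W_2$ for the potentials of uniformly log-concave sources. That exponent is better than the one in (1.2), but it rests on a convexity which our sources lack.

The Bakry–Émery criterion [BE] was applied to spins on positively curved spheres in [CS]. The curvature-free criteria known to us need other information on the interaction:

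- Dobrushin-type conditions bound each mixed derivative separately [SZ, OR].
- The Helffer–Ledoux criterion [Le] bounds the off-diagonal part of the Hessian. It gives a uniform gap when $\nabla^2u$ is small on *both* sides.
- The spectral condition of [BB] concerns quadratic interactions.

None of these covers $\mathcal G_n(\rho,\lambda)$. One-sided bounds are the relevant ones for optimal transport, since potentials are only semi-concave.

Several of our tools are classical. The functional $\mathcal I^\varepsilon_\rho$ descends from [CK2]. The link between Prékopa's theorem [Pr] and a variance inequality is due to Brascamp and Lieb [BL]; see [CK1] for the approach by Bochner's formula. Transport and logarithmic Sobolev inequalities were derived from the Prékopa–Leindler inequality in [BoL], and (5.2) below is a Riemannian form of an inequality of [BoL, Ge]. The eigenvalue comparison in Section 6.3 is a case of [CW, AN].

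### 1.4. Proof strategy and organization of the paper

Section 2 identifies the concavity of $\mathcal I_\rho^\varepsilon$ with a form of Prékopa's theorem, which passes to products by Fubini's theorem. In Section 3 we deduce (1.4). Localizing along the level sets of the potential lets us use the Lipschitz constant of the cost, of order $\sqrt n$, in place of its oscillation, of order $n$. Section 4 turns any failure of concavity into a mean-field model with two phases. Sections 5 and 6 prove Theorems 1.3 and 1.4.

### 1.5. Notation

We write $\rho_u$ for the probability measure proportional to $e^u\rho$, $H$ for relative entropy, and $\mathrm{Ent}_\rho(F)=\int F\log(F/\int F d\rho)\,d\rho$. We often use the Holley–Stroock principle: a bound on a variance or an entropy by $\int G\,d\rho$, with $G\ge0$, passes from $\rho$ to $\rho_u$ at the price of a factor $e^{\mathrm{osc}\,u}$.

If $u$ is smooth on $M$ and $\nabla^2u\le\lambda$ with $\lambda>0$, then
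$$\mathrm{osc}\,u\le\lambda D^2/2,\qquad|\nabla u|\le\lambda D.\tag{1.6}$$
The first bound is Taylor's inequality at a minimum of $u$. The second follows from it and from $\min u\le u(\exp_x(-\nabla u/\lambda))\le u(x)-|\nabla u(x)|^2/2\lambda$.

## 2. The concavity threshold

### 2.1. Three equivalent conditions

Let $J$ be a compact interval, and let dots denote derivatives in $t\in J$. A smooth function $U_t(x)=U(x,t)$ on $M\times J$ is *$\lambda$-admissible* if
$$\tau^2\ddot U+2\tau\langle\nabla\dot U,\xi\rangle+\nabla^2U(\xi,\xi)\le\lambda|\xi|^2\qquad\text{for all }\tau\in\mathbb R,\ \xi\in TM.\tag{2.1}$$
Equivalently, $(s,t)\mapsto U(\gamma(s),t)-\frac\lambda2|\dot\gamma|^2s^2$ is concave for every geodesic $\gamma$. The function $I_U(t)=\log\int e^{U_t}d\rho$ satisfies
$$I_U''(t)=\int\ddot U_t\,d\rho_{U_t}+\mathrm{Var}_{\rho_{U_t}}(\dot U_t).\tag{2.2}$$

**Lemma 2.1.** *Let $c$ be $\lambda$-semi-concave with $\lambda>0$, and let $\psi_t=(1-t)\psi_0+t\psi_1$. Then $\psi_t^{c,\varepsilon}(x)$ and $\psi_t^c(x)$ are uniform limits on $M\times[0,1]$ of $\lambda$-admissible functions. If $c$ is $L$-Lipschitz in $x$, these can be taken $L$-Lipschitz in $x$.*

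*Proof.* Suppose that $Y$ is finite and $c$ is smooth. The map $z\mapsto-\varepsilon\log\int e^{-z/\varepsilon}d\sigma$ on $\mathbb R^Y$ is concave, nondecreasing, and commutes with adding constants. Hence $\psi_t^{c,\varepsilon}$ is itself admissible and $L$-Lipschitz.

In general, approximate $\sigma$ by finitely supported measures. For $\psi_t^c$, use a fine finite net in $Y$ and let $\varepsilon\to0$. By Greene–Wu smoothing [GW], each $c(\cdot,y)$ is a uniform limit of smooth functions with Hessian at most $\lambda+o(1)$ and gradient at most $L+o(1)$. Multiplying these by $1-o(1)$ removes the errors. ∎

**Proposition 2.2.** *For $\lambda>0$, each of the following is equivalent to $\lambda\le\kappa(\rho)$.*

- *$(\mathrm I_\lambda)$ $\mathcal I_\rho^\varepsilon$ is concave for all $Y,\sigma,\varepsilon$ and all $\lambda$-semi-concave costs.*
- *$(\mathrm P_\lambda)$ $I_U$ is concave for every $\lambda$-admissible $U$.*
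- *$(\mathrm B_\lambda)$ For all smooth $u,f$ with $A:=\lambda-\nabla^2u>0$,*
$$\mathrm{Var}_{\rho_u}(f)\le\int A^{-1}(\nabla f,\nabla f)\,d\rho_u.$$

*Proof.* Lemma 2.1 gives $(\mathrm P_\lambda)\Rightarrow(\mathrm I_\lambda)$. Conversely, let $U$ be $\lambda$-admissible. Take $Y=[-R,R]$ with $R>\sup|\dot U|$, let $\sigma$ be uniform, and set
$$c(x,y)=\max_{t\in J}\,(U(x,t)+ty),\qquad\psi_t(y)=ty.$$
A partial maximum of a jointly concave function is concave, so $c$ is $\lambda$-semi-concave. We have $c(x,y)-ty\ge U(x,t)$, with equality at $y=-\dot U(x,t)$. Thus $\psi_t^c=U_t$, and $I_U(t)=\lim_{\varepsilon\to0}\mathcal I_\rho^\varepsilon(\psi_t)$ is concave under $(\mathrm I_\lambda)$.

Assume $(\mathrm P_\lambda)$. For $\delta>0$, set $U_t=u+tf-\frac{t^2}2\big(A^{-1}(\nabla f,\nabla f)+\delta\big)$. At $t=0$, (2.1) is strict for $(\tau,\xi)\neq0$. By compactness, $U$ is admissible for small $|t|$. Then (2.2) at $t=0$ gives $(\mathrm B_\lambda)$ as $\delta\to0$.

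Assume $(\mathrm B_\lambda)$, and let $U$ be admissible. Replacing $U$ by $\theta U$ and letting $\theta\uparrow1$, we may suppose that $A=\lambda-\nabla^2U>0$. The choice $\tau=1$, $\xi=A^{-1}\nabla\dot U$ in (2.1) gives $\ddot U\le-A^{-1}(\nabla\dot U,\nabla\dot U)$. Hence $I_U''\le0$.

Finally, $(\mathrm P_\lambda)$ is monotone in $\lambda$, and the same scaling shows that it passes to increasing limits. ∎

### 2.2. Tilts and products

**Proposition 2.3.**

*(a) $\mathrm{gap}(\rho)\ge\kappa(\rho)$. In particular, $\kappa(\rho)<\infty$ unless $\rho$ is a Dirac mass.*

*(b) If $\nabla^2u\le\lambda$, then $\kappa(\rho_u)\ge\kappa(\rho)-\lambda$.*

*(c) On a Riemannian product, $\kappa(\rho_1\otimes\rho_2)=\min(\kappa(\rho_1),\kappa(\rho_2))$.*

*Proof.* For (a), take $u=0$ in $(\mathrm B_\lambda)$. For (b), note that $U+u$ is $(\lambda'+\lambda)$-admissible when $U$ is $\lambda'$-admissible.

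For (c), functions of one factor give the inequality $\le$. Now let both measures satisfy $(\mathrm P_\lambda)$, and let $U$ be $\lambda$-admissible on $M_1\times M_2\times J$. For a geodesic $\gamma$ of $M_2$ and an affine function $t(s)$, the function
$$(x_1,s)\mapsto U(x_1,\gamma(s),t(s))-\tfrac\lambda2|\dot\gamma|^2s^2$$
is $\lambda$-admissible over $M_1$. By $(\mathrm P_\lambda)$ for $\rho_1$,
$$\bar U(x_2,t)=\log\int e^{U(x_1,x_2,t)}d\rho_1(x_1)\quad\text{is $\lambda$-admissible.}\tag{2.3}$$
Applying $(\mathrm P_\lambda)$ for $\rho_2$ to $\bar U$ concludes the proof. ∎

## 3. Stability of Kantorovich potentials below the threshold

The main step is the following estimate, in which neither the dimension nor the oscillation of $U$ appears.

**Proposition 3.1.** *Let $\nu$ be a probability measure on a closed connected manifold, with $\kappa(\nu)\ge k>0$. If $U$ is $\Lambda$-admissible and $|\nabla U|\le L$, then*
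$$\mathrm{Var}_\nu(\dot U_t)\le-S_0\int\ddot U_t\,d\nu,\qquad S_0=C_0\Big(\frac\Lambda k+\frac L{\sqrt k}\Big),$$
*where $C_0$ is universal.*

### 3.1. Proof of Theorem 1.2 (i)

Set $k=\kappa-\lambda$. Proposition 2.3 gives $\mathrm{gap}(\nu)\ge\kappa(\nu)\ge k$.

Let $c$ be the quadratic cost on $M^n$, let $\beta=k/\Lambda$, and let $\psi$ be continuous. By Lemma 2.1 and $(\mathrm P_k)$, the function $t\mapsto\log\int e^{\beta(t\psi)^c}d\nu$ is concave on $[0,1]$. Since $(t\psi)^c=-t\psi+o(t)$ uniformly, we get $\log\int e^{\beta\psi^c}d\nu\le-\beta\int\psi\,d\nu$. The variational formula for entropy then yields
$$\beta\Big(\int\psi^cd\mu+\int\psi\,d\nu\Big)\le H(\mu|\nu).$$
The supremum of the left side over $\psi$ is $\frac\beta2W_2^2(\mu,\nu)$, which proves (1.3).

Now apply Proposition 3.1 with $L=D\sqrt n$ and $J=[0,1]$. The function $\mathcal K(t)=\int U_t\,d\nu$ is concave, so for $0<\delta<\frac12$,
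$$\mathrm{Var}_\nu(U_{1-\delta}-U_\delta)\le\int_\delta^{1-\delta}\mathrm{Var}_\nu(\dot U_t)\,dt\le S_0\,\frac{\mathcal K(\delta)-\mathcal K(0)+\mathcal K(1-\delta)-\mathcal K(1)}\delta.$$
The inequality between the outer terms survives uniform limits. By Lemma 2.1, it holds for $U_t=\psi_t^c$, where $\psi_0,\psi_1$ are dual potentials from $\nu$ to $\mu_0,\mu_1$. Their optimality gives
$$\mathcal K(\delta)-\mathcal K(0)\le-\delta\langle\mu_0,\psi_1-\psi_0\rangle,\qquad\mathcal K(1-\delta)-\mathcal K(1)\le\delta\langle\mu_1,\psi_1-\psi_0\rangle.$$
Letting $\delta\to0$ proves (1.4). ∎

**Remark 3.2.** At $\lambda=\kappa>0$, the gap decays at most polynomially. Indeed, (1.3) applies to $(1-\frac1n)u$, and $\mathrm{osc}(u/n)\le\kappa D^2/2$ by (1.6). Hence $\mathrm{gap}(\nu)\ge\kappa e^{-\kappa D^2/2}/n$.

### 3.2. Proof of Proposition 3.1

The argument is modelled on the IMS localization formula for Schrödinger operators. Fix $t$ and set
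$$\phi=U_t,\qquad f=\dot U_t-\int\dot U_t\,d\nu,\qquad q=-\ddot U_t\ge0,\qquad B=\Lambda-\nabla^2\phi\ge0.$$
Then (2.1) reads
$$2\tau\langle\nabla f,\xi\rangle-B(\xi,\xi)\le q\tau^2.\tag{3.1}$$

Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$. Let $R=C_1(\Lambda/k+L/\sqrt k)$, where $C_1\ge4$ will be chosen below. For $s\in\mathbb R$, put
$$u_s=\tanh(\phi/R-s),\qquad b_s=R^{-1}\tanh'(\phi/R-s),\qquad\chi_s=\chi(\phi/R-s).$$
Since $0<\tanh'\le1$ and $|\tanh''|\le1$,
$$A_s:=k-\nabla^2u_s\ge k-\frac\Lambda R-\frac{L^2}{R^2}+b_sB\ge\frac k2+b_sB.$$

On the support of $\chi_s$ we have $1/b_s\le3R$. We use the formula $A_s^{-1}(p,p)=\sup_\xi\big(2\langle p,\xi\rangle-A_s(\xi,\xi)\big)$ and (3.1) with $\tau=\chi_s/b_s$. This gives
$$A_s^{-1}\big(\nabla(\chi_sf),\nabla(\chi_sf)\big)\le3R\chi_s^2q+\frac2kf^2|\nabla\chi_s|^2.$$
As $\mathrm{osc}\,u_s\le2$, condition $(\mathrm B_k)$ and the Holley–Stroock principle yield
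$$\mathrm{Var}_\nu(\chi_sf)\le e^2\int\Big(3R\chi_s^2q+\frac2kf^2|\nabla\chi_s|^2\Big)d\nu.$$
Since $f$ has mean zero and $\mathrm{gap}(\nu)\ge k$, we also have
$$\Big(\int\chi_sf\,d\nu\Big)^2\le\mathrm{Var}_\nu(f)\,\mathrm{Var}_\nu(\chi_s)\le\frac{\mathrm{Var}_\nu(f)}k\int|\nabla\chi_s|^2d\nu.$$

Add the last two inequalities and integrate in $s$. Pointwise, $\int\chi_s^2\,ds=1$ and $\int|\nabla\chi_s|^2ds\le\|\chi'\|_2^2L^2/R^2\le k\|\chi'\|_2^2/C_1^2$. Therefore
$$\mathrm{Var}_\nu(f)\le3e^2R\int q\,d\nu+\frac{(2e^2+1)\|\chi'\|_2^2}{C_1^2}\,\mathrm{Var}_\nu(f).$$
Choosing $C_1$ so that the last coefficient is at most $\frac12$ gives the result with $C_0=6e^2C_1$. ∎

## 4. Instability above the threshold

We prove Theorem 1.2 (ii). The sources will be mixtures of product measures, as in Kac's representation of the Curie–Weiss model.

### 4.1. A model with two phases

Since $(\mathrm P_\lambda)$ fails, there are a $\lambda$-admissible $U$ and an interior point $t_*$ with $I_U''(t_*)>0$. Set $f=\dot U_{t_*}$ and $m(t)=\int f\,d\rho_{U_t}$. By (2.2) and $\ddot U\le0$,
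$$m'(t_*)=\mathrm{Var}_{\rho_{U_{t_*}}}(f)>0.$$
We restrict $U$ to a small interval around $t_*$, reparametrize it affinely by $[0,1]$, and subtract an affine function of $t$. These operations preserve admissibility. We may thus assume that
$$I_U''>0,\qquad I_U(0)=I_U(1)=0,\qquad m'>0.$$

Define
$$u_n(x)=\log\int_0^1\exp\Big(\sum_{i=1}^nU(x_i,t)\Big)dt.$$
Along a geodesic $\gamma$ of $M^n$, the function $\sum_iU(\gamma_i(s),t)-\frac\lambda2|\dot\gamma|^2s^2$ is concave in $(s,t)$. Marginals of log-concave functions are log-concave [Pr], so $\nabla^2u_n\le\lambda$. The corresponding element of $\mathcal G_n(\rho,\lambda)$ is
$$\nu_n=\int_0^1\rho_{U_t}^{\otimes n}\,d\omega_n(t),\qquad d\omega_n\propto e^{nI_U(t)}dt.$$
We have $I_U'(0)<0<I_U'(1)$. By Laplace's method, $\omega_n\to p\delta_0+(1-p)\delta_1$ for some $p\in(0,1)$, and compact subsets of $(0,1)$ have exponentially small $\omega_n$-measure.

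Fix $m(0)<\alpha<\beta<m(1)$ and let $F_n(x)=\frac1n\sum_if(x_i)$. Hoeffding's inequality, applied for $t$ near $0$ and near $1$, shows that $\nu_n(\alpha\le F_n\le\beta)$ is exponentially small and that $\nu_n(F_n<\alpha)\to p$.

Let $\phi_n=g(F_n)$, where $g$ is smooth, vanishes below $\alpha$ and equals $1$ above $\beta$. For some $a>0$ and all large $n$,
$$\mathrm{Var}_{\nu_n}(\phi_n)\ge a^2,\qquad\int|\nabla\phi_n|^2d\nu_n\le e^{-2an}.\tag{4.1}$$
This proves the bound on the gap.

### 4.2. Unstable potentials

We check that $\phi_n$ is, up to a constant, a Kantorovich potential for the quadratic cost. Note that $|\nabla\phi_n|\le C/\sqrt n$ and $\|\nabla^2\phi_n\|_{\rm op}\le C/n$. Choose $r>0$ such that every ball $B(y,r)\subset M$ is geodesically convex, with $\nabla^2\frac12\mathrm{dist}(\cdot,y)^2\ge\frac12$ on it.

Fix $x\in M^n$, and set $y=T(x):=\exp_x(-\nabla\phi_n(x))$ and $\Phi=c(\cdot,y)-\phi_n$. A minimizer $z$ of $\Phi$ satisfies $\Phi(z)\le\Phi(y)$, hence $\mathrm{dist}(z,y)\le2C/\sqrt n$. For large $n$, both $x$ and $z$ therefore lie in the convex set $\prod_iB(y_i,r)$, on which $\Phi$ is strictly convex. As $x$ is a critical point of $\Phi$, it follows that $z=x$.

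Thus $\phi_n(x)+\phi_n^c(T(x))=c(x,T(x))$ for every $x$. Consequently $\phi_n^{cc}=\phi_n$, and $\phi_n^c$ is a dual potential from $\nu_n$ to $\mu_n=T_\#\nu_n$. The zero function is a potential from $\nu_n$ to itself, and $W_2^2(\mu_n,\nu_n)\le\int|\nabla\phi_n|^2d\nu_n$. We conclude by (4.1). ∎

## 5. John measures

### 5.1. A tangent inequality

For smooth $u,v$ and $\lambda>0$, define the continuous function
$$\mathcal R_\lambda[u,v](x)=\sup_{\xi\in T_xM}\Big(u(\exp_x\xi)-v(x)-\langle\nabla v(x),\xi\rangle-\frac\lambda2|\xi|^2\Big).$$
We say that $\rho$ satisfies $(\mathrm T_\lambda)$ if, for all smooth $u,v$ with $\nabla^2u\le\lambda$,
$$\log\int e^ud\rho-\log\int e^vd\rho\le\int\mathcal R_\lambda[u,v]\,d\rho_v.\tag{5.1}$$
Writing $v=u+f$, this is equivalent to
$$\mathrm{Ent}_{\rho_u}(e^f)\le\int\big(\mathcal R_\lambda[u,u+f]+f\big)e^fd\rho_u.\tag{5.2}$$

**Lemma 5.1.** *Condition $(\mathrm T_\lambda)$ implies $(\mathrm P_\lambda)$ and is stable under products.*

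*Proof.* If $U$ is $\lambda$-admissible, then $\mathcal R_\lambda[U_t,U_s]\le(t-s)\dot U_s$. So (5.1) gives $I_U(t)-I_U(s)\le(t-s)I_U'(s)$, and $I_U$ is concave.

Let $\rho_1,\rho_2$ satisfy $(\mathrm T_\lambda)$, and let $u,v$ be smooth on $M_1\times M_2$ with $\nabla^2u\le\lambda$. Set $\bar u=\log\int e^ud\rho_1$ and $\bar v=\log\int e^vd\rho_1$. For $\xi_2\in T_{x_2}M_2$,
$$\mathcal R_\lambda\big[u(\cdot,\exp_{x_2}\xi_2),v(\cdot,x_2)\big]\le\mathcal R_\lambda[u,v](\cdot,x_2)+\langle\nabla_2v(\cdot,x_2),\xi_2\rangle+\frac\lambda2|\xi_2|^2.$$
Integrate against $(\rho_1)_{v(\cdot,x_2)}$, under which $\nabla_2v$ has mean $\nabla\bar v(x_2)$. Using (5.1) for $\rho_1$ and taking the supremum over $\xi_2$, we find
$$\mathcal R_\lambda[\bar u,\bar v](x_2)\le\int\mathcal R_\lambda[u,v](\cdot,x_2)\,d(\rho_1)_{v(\cdot,x_2)}.$$
By (2.3), $\nabla^2\bar u\le\lambda$. It remains to apply (5.1) for $\rho_2$ to $\bar u$ and $\bar v$. ∎

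**Proposition 5.2.** *Every John measure satisfies $(\mathrm T_{\kappa_0})$ for some $\kappa_0>0$.*

### 5.2. Proof of Theorem 1.3

By Proposition 5.2 and Lemma 5.1, $\kappa(\rho)\ge\kappa_0$ and $\rho^{\otimes n}$ satisfies $(\mathrm T_{\kappa_0})$. If $\nabla^2u\le\lambda<\kappa_0$, then
$$\mathcal R_{\kappa_0}[u,u+f]+f\le\sup_\xi\Big(-\langle\nabla f,\xi\rangle-\frac{\kappa_0-\lambda}2|\xi|^2\Big)=\frac{|\nabla f|^2}{2(\kappa_0-\lambda)}.$$
Hence (5.2) gives (1.5). The upper bound on $S(\rho^{\otimes n})$ is (1.4) with $\lambda=0$.

For the lower bound, take $y\ne y'$ in $M$. The function $b=c(\cdot,y)-c(\cdot,y')$ has nonzero gradient almost everywhere, so $\mathrm{Var}_\rho(b)>0$. Let $\bar b=\int b\,d\rho$ and $B_n(x)=\sum_i(b(x_i)-\bar b)$. With $\mathbf y=(y,\dots,y)$ and $\mathbf y'=(y',\dots,y')$, set for $j=0,1$
$$\phi_j=\min\big(c(\cdot,\mathbf y)-n\bar b,\ c(\cdot,\mathbf y')+j\sqrt n\big)=c(\cdot,\mathbf y')+\min(B_n,j\sqrt n).$$
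Then $\psi_j=\phi_j^c$ is a dual potential from $\rho^{\otimes n}$ to a measure $\mu_j$ on $\{\mathbf y,\mathbf y'\}$, and $\psi_j^c=\phi_j$.

For large $n$ both atoms have positive mass, so $\psi_j(\mathbf y)=n\bar b$ and $\psi_j(\mathbf y')=-j\sqrt n$. The pairing in (1.1) is therefore at most $\sqrt n$. On the other hand, $n^{-1}\mathrm{Var}(\phi_1-\phi_0)$ has a positive limit by the central limit theorem. ∎

### 5.3. Proof of Proposition 5.2

We use three known facts.

**(F1)** [KLM, Section 3.3] There is a countable family of geodesically convex balls $Q\subset\mathcal X$ with bounded overlap such that $\mathrm{Var}_\rho(g)\le C\sum_Q\rho(Q)\mathrm{Var}_{\rho^Q}(g)$ for continuous $g$. Here $\rho^Q$ is the normalized restriction of $\rho$. The balls carry uniformly bounded functions $V_Q$ with $\mathrm{Ric}+\nabla^2V_Q\ge1$.

**(F2)** [CMS], see also [KLM, Theorem 2.9]. Let $\sigma_Q\propto e^{-V_Q}\mathrm{vol}|_Q$ and $s\in(0,1)$. Suppose that
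$$w(z)\ge(1-s)v(x_0)+su(x_1)-\tfrac12s(1-s)\mathrm{dist}(x_0,x_1)^2$$
whenever $x_0,x_1\in Q$ and $z$ lies at time $s$ on a minimizing geodesic from $x_0$ to $x_1$. Then $\int e^wd\sigma_Q\ge(\int e^vd\sigma_Q)^{1-s}(\int e^ud\sigma_Q)^s$.

**(F3)** The Sobolev–Poincaré inequality on John domains [HK, Section 9]: for some $p>2$, $\|F\|_{L^p(\rho)}\le C\|\nabla F\|_{L^2(\rho)}$ for smooth $F$ with median $0$.

Fix a smooth $\phi$ with $\nabla^2\phi\le1$. No constant below depends on $\phi$. For $q\in T_xM$, set
$$G(q)=\sup_\xi\Big(\phi(\exp_x\xi)-\phi(x)-\langle\nabla\phi(x)+q,\xi\rangle-\tfrac12|\xi|^2\Big).$$
This function is nonnegative, convex in $q$, and zero at $q=0$. By (1.6), $G(q)\ge\frac12(|q|-2D)_+^2$. Hence
$$G(\tau q)\le\tau G(q)\quad(0\le\tau\le1),\qquad|q|^2\le4G(q)+8D^2.\tag{5.3}$$
For $u=\lambda\phi$ and $f=\lambda g$, we have $\mathcal R_\lambda[u,u+f]+f=\lambda G(\nabla g)$.

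*Step 1: bounded functions.* Let $u,v$ be smooth. In (F2), write $x_1=\exp_z\xi$ and $x_0=\exp_z(-\frac s{1-s}\xi)$. Taylor's formula for $v$ at $z$ shows that the hypothesis holds for $s\le\frac12$ with $w=v+s\mathcal R_1[u,v]+C_vs^2$. Differentiating the conclusion at $s=0$ shows that $\sigma_Q$ satisfies $(\mathrm T_1)$.

By (5.2), (1.6) and the Holley–Stroock principle, $\mathrm{Ent}_{\rho^Q}(e^g)\le C\int G(\nabla g)e^gd\rho^Q$, uniformly in $Q$. When $|g|\le2R$, the entropy of $e^g$ controls the variance of $g$ with a constant depending only on $R$. So (F1) gives
$$\mathrm{Var}_\rho(g)\le C_R\int G(\nabla g)\,d\rho\qquad\text{for smooth }g\text{ with }|g|\le2R.\tag{5.4}$$

*Step 2: truncation.* We claim that for all small $\lambda$ and all smooth $g$,
$$\mathrm{Ent}_\rho(e^{\lambda g})\le C\lambda^2E,\qquad E:=\int G(\nabla g)e^{\lambda g}d\rho.\tag{5.5}$$
Adding a constant, we may assume that $g$ has median $0$. Let $R\ge1$ and $\lambda\le1/R$. Choose a smooth $\theta$ with $0\le\theta'\le1$, $\theta(t)=t$ on $[-R,R]$, and $\theta'=0$ outside $[-2R,2R]$. Put
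$$F=e^{\lambda g/2},\quad F_1=e^{\lambda\theta(g)/2}\le e,\quad F_2=F-F_1,\quad N=\|F_1-1\|_2^2+\|F_2\|_p^2,$$
with norms taken for $\rho$. Both $\theta(g)$ and $F_2$ have median $0$.

By (5.3), $G(\nabla[\theta(g)])\le\theta'(g)G(\nabla g)\le e^2G(\nabla g)F^2$. So (5.4) gives
$$\|F_1-1\|_2^2\le C\lambda^2\|\theta(g)\|_2^2\le C_R\lambda^2E.$$
Next, $\nabla F_2$ vanishes where $|g|\le R$. Where $|g|>R$, we have $|\nabla F_2|\le C\lambda F|\nabla g|$ and $\lambda RF\le4|F-1|$. Thus (F3) and (5.3) give
$$\|F_2\|_p^2\le C\lambda^2E+CR^{-2}\|F-1\|_2^2\le C\lambda^2E+2CR^{-2}N,$$
with $C$ independent of $R$. Fixing $R$ large, we obtain $N\le C\lambda^2E$.

It remains to see that $\mathrm{Ent}_\rho(F^2)\le CN$. If $N\le1$, separating the sets $\{F\le2e\}$ and $\{F>2e\}$ gives
$$\mathrm{Ent}_\rho(F^2)\le\int(F^2\log F^2-F^2+1)\,d\rho\le C\int\big((F-1)^2+|F_2|^p\big)d\rho\le CN.$$
If $N>1$, Jensen's inequality gives $\mathrm{Ent}_\rho(F^2)\le\frac p{p-2}\|F\|_p^2\le CN$. This proves (5.5).

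*Step 3: conclusion.* By (5.5), (1.6) and the Holley–Stroock principle, (5.2) holds for $u=\lambda\phi$ with an extra factor $C\lambda e^{\lambda D^2/2}$ on the right. This factor is at most $1$ for small $\lambda$. ∎

## 6. The threshold of a closed manifold

We prove Theorem 1.4, so $\rho$ is now the normalized volume. For the lower bounds we verify $(\mathrm B_\lambda)$. Let $A=\lambda-\nabla^2u>0$ and $\nu=\rho_u$, let $f$ be smooth and nonconstant, and put $\mathcal E=\int A^{-1}(\nabla f,\nabla f)\,d\nu$. Norms are those of $L^2(\nu)$.

### 6.1. Proof of (a)

Let $\lambda=h^2/(16(d+hD))$, and normalize $f$ to have $\rho$-median $0$. Put $P=\int|\nabla(f^2)|\,d\nu$. Cheeger's $L^1$ inequality for $f_\pm^2e^u$ and (1.6) give $h\|f\|^2\le P+\lambda D\|f\|^2$. Since $\lambda D\le h/2$, it follows that $h\|f\|^2\le2P$. Integrating by parts,
$$\int f^2\,\mathrm{tr}A\,d\nu=d\lambda\|f\|^2+\int\big(\langle\nabla(f^2),\nabla u\rangle+f^2|\nabla u|^2\big)d\nu\le2\lambda\Big(\frac dh+D\Big)P.$$
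As $|\nabla f|^2\le A^{-1}(\nabla f,\nabla f)\,\mathrm{tr}A$, the Cauchy–Schwarz inequality gives $P^2\le4\mathcal E\int f^2\,\mathrm{tr}A\,d\nu$. Hence $P\le8\lambda(d/h+D)\mathcal E$, and $\mathrm{Var}_\nu(f)\le2P/h\le\mathcal E$. ∎

### 6.2. Proof of (b) and (c)

From now on $\int f\,d\nu=0$. Let $X$ be a vector field with $\nabla X$ symmetric and $\mathrm{div}(e^uX)=-fe^u$. Set
$$\mathcal Q(X)=\int\big(|\nabla X|^2+\mathrm{Ric}(X,X)-\lambda|X|^2\big)d\nu.$$
The integrated Bochner formula reads $\|f\|^2=\mathcal Q(X)+\int A(X,X)\,d\nu$. Therefore
$$\mathcal E\ge\int\big(2\langle\nabla f,X\rangle-A(X,X)\big)d\nu=\|f\|^2+\mathcal Q(X).\tag{6.1}$$
It suffices to show that $\mathcal Q(X)\ge0$. In this subsection we take for $X$ the gradient solution, which satisfies $\mathrm{gap}(\nu)\|X\|^2\le\|f\|^2$.

For (b), let $\lambda=D^{-2}$ and $b=\|X\|/D$. Suppose that $\mathcal Q(X)<0$, so that $\|\nabla X\|\le b$. Integration by parts and (1.6) give
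$$\|f\|^2<\int A(X,X)\,d\nu=b^2+\int\langle\nabla u,\nabla_XX-fX\rangle\,d\nu\le2b^2+b\|f\|.$$
Hence $\|f\|<2b$. But $\mathrm{gap}(\rho)\ge\pi^2/D^2$ by [ZY], and $\mathrm{osc}\,u\le\frac12$. So $\|f\|^2\ge e^{-1/2}\pi^2b^2>4b^2$, a contradiction.

For (c), let $\lambda=(1+\eta^2)K$ with $\eta=1/(4d)$. We integrate the identity
$$\mathrm{div}(X\,\mathrm{div}X-\nabla_XX)=(\mathrm{div}X)^2-|\nabla X|^2-\mathrm{Ric}(X,X)$$
against $\nu$. Since $|X\,\mathrm{div}X-\nabla_XX|\le\sqrt{d-1}\,|X||\nabla X|$, this gives
$$K\|X\|^2\le(d-1)\|\nabla X\|^2+\lambda D\sqrt{d-1}\,\|X\|\|\nabla X\|.$$
If $\mathcal Q(X)<0$, then $\|\nabla X\|<\eta\sqrt K\|X\|$. With Myers' bound $D\le\pi\sqrt{(d-1)/K}$, we get
$$1<(d-1)\eta^2+\pi(d-1)\eta(1+\eta^2)\le\frac1{64}+\frac\pi4\cdot\frac{65}{64},$$
which is false. ∎

### 6.3. Spheres and the circle

*A two-point test.* On $\mathbb S^d$ with $d\ge1$, let $\lambda=\kappa(\mathbb S^d)$ and let $r$ be the distance to the north pole. The function
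$$U_t=\min\Big(\frac\lambda2r^2+t,\ \frac\lambda2(\pi-r)^2-t\Big)$$
is a $c$-transform for the $\lambda$-semi-concave cost $\frac\lambda2\mathrm{dist}^2$, with $Y$ the set of the two poles. So $Z(t)=\int_0^\pi e^{U_t}\sin^{d-1}r\,dr$ is log-concave.

The two branches of $U_t$ meet at $r=\frac\pi2-\frac{2t}{\lambda\pi}$. Hence $Z'(0)=0$ and $Z''(0)=Z(0)-\frac4{\lambda\pi}e^{\lambda\pi^2/8}$. The inequality $Z''(0)\le0$ becomes
$$\frac{\lambda\pi}2\int_0^{\pi/2}e^{\lambda r^2/2}\sin^{d-1}r\,dr\le e^{\lambda\pi^2/8}.\tag{6.2}$$

*Proof of (d).* The lower bound follows from (c). Together with Proposition 2.3 (a), it shows that $d-1\le\lambda\le d$. Let $p(s)=e^{-\lambda\pi s/2+\lambda s^2/2}\cos^{d-1}s$ on $[0,\frac\pi2]$. Then (6.2) says that $\frac{\lambda\pi}2\int p\le1=-\int p'$, which rearranges to
$$(\lambda-d+1)\int s\,p\,ds\le(d-1)\int(\tan s-s)\,p\,ds.$$
We have $(\tan s-s)p\le\frac13s^3e^{-\lambda\pi s/4}$, so the right side is at most $Cd^{-3}$. On $[0,1/d]$, $p$ is bounded below by a universal constant, so $\int sp\,ds\ge C^{-1}d^{-2}$. This gives the upper bound. ∎

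*Proof of (e).* For $\lambda>0$, let $w(s)=e^{-\lambda s^2/2}\int_0^se^{\lambda r^2/2}dr$. Then
$$w'=1-\lambda sw,\qquad w''+\lambda sw'=-\lambda w.$$
Every positive critical point of $w$ is a strict local maximum. So $w'$ changes sign exactly once on $(0,\infty)$, at $s=z_0\sqrt{2/\lambda}$. For $d=1$, (6.2) says that $w'(\pi/2)\ge0$, that is, $\kappa(\mathbb S^1)\le8z_0^2/\pi^2$.

Conversely, let $\lambda<8z_0^2/\pi^2$, so that $w'>0$ on $[0,\frac\pi2]$. On the circle we may add a multiple of $e^{-u}$ to $X$, and thus arrange that $\int X\,d\nu=0$. Then $\mathcal Q(X)\ge(\mathrm{gap}(\nu)-\lambda)\|X\|^2$. By (6.1), it suffices to prove that $\alpha:=\mathrm{gap}(\nu)\ge\lambda$.

Let $g$ be a nonconstant solution of $g''+u'g'=-\alpha g$. For $\delta\ge0$, put
$$m_\delta=\sup_{x\ne y}\frac{g(y)-g(x)}{2w(\mathrm{dist}(x,y)/2)+\delta}\in(0,\infty).$$
For $\delta>0$, the supremum is attained at some $x\ne y$. These points are not antipodal, since a function with a concave corner cannot touch a smooth function from above.

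After a reflection, $y=x+2s$ with $0<s<\frac\pi2$. The first and second order conditions give
$$g'(x)=g'(y)=m_\delta w'(s),\qquad g''(y)-g''(x)\le2m_\delta w''(s).$$
Since $u'(y)-u'(x)\le2\lambda s$,
$$-\alpha\big(g(y)-g(x)\big)\le2m_\delta\big(w''(s)+\lambda sw'(s)\big)=-2\lambda m_\delta w(s).$$
Also $g(y)-g(x)\le2m_0w(s)$. Hence $\alpha\ge\lambda m_\delta/m_0$, and the right side tends to $\lambda$ as $\delta\to0$. ∎
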